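# Limits on Learning Equilibrium Payoffs in Matching Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matching platform that learns preferences from noisy feedback can keep its outcomes nearly stable. Jagadeesan, Wei, Wang, Jordan and Steinhardt (2021) bound the total subsidy needed to stabilize the market, and this subsidy can be very small per participant. We determine how far their guarantees can be strengthened to guarantees on individual payoffs. In a fixed market with $N$ agents and $T\ge N^2$ rounds, every algorithm leaves the average agent $\widetilde\Omega(N\sqrt T)$ short of their worst stable payoff on some instance. This remains true if preferences are linear in $O(\log N)$ dimensions, or if the platform observes every pair in every round. When only $n$ agents arrive per round, the error per participant grows to essentially $N\sqrt{nT}$, which is the subsidy bound for the entire market. We also prove that plain optimism attains both rates.

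## 1 Introduction

The users of a marketplace judge it by what they earn. A driver whose fares are persistently below the competitive level has been harmed, even if no single rider could offer much more. A platform that sets prices while learning preferences therefore faces the following question: *how quickly can it give every user a payoff close to an equilibrium payoff?*

Jagadeesan et al. [JWW+21] introduced a bandit model for the assignment game of Shapley and Shubik [SS71]. Their loss, *Subset Instability*, is the least total subsidy that makes an outcome stable, and they interpret it as a distance from equilibrium. With $N$ agents and $d$-dimensional linear preferences, they obtain cumulative instability $\widetilde O(dN\sqrt T)$. The subsidy per agent and round thus falls below $\varepsilon$ after $\widetilde O(d^2/\varepsilon^2)$ rounds, almost regardless of the size of the market.

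One might hope that payoffs converge equally fast. We show that they need $\widetilde\Theta(N^2/\varepsilon^2)$ rounds when $d$ is at least logarithmic in $N$ and $\varepsilon$ is small. Our contributions are (i) lower bounds on payoff error for the three preference classes of [JWW+21], (ii) a polynomial separation between fixed markets and changing arrivals, and (iii) a new analysis of optimism that matches these bounds.

**Measuring payoff error.** Our lower bounds use a lenient measure, the *shortfall*. Each agent is compared with their least favorable stable payoff, and gains in one round may offset losses in another. Our upper bounds use a strict measure, the $\ell_\infty$ distance to the set of stable payoff vectors, summed over rounds. Table 1 holds for both the distance and the shortfall divided by the number $n$ of participants per round.

| Preferences | Total subsidy [JWW+21] | Payoff error, fixed market | Payoff error, changing arrivals |
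|---|---|---|---|
| Unstructured | $\widetilde O(N\sqrt{nT})$ | $\widetilde\Theta(N\sqrt T)$ | $\widetilde\Theta(N\sqrt{nT})$ † |
| $C$ types | $\widetilde O(C\sqrt{nT})$ | $\widetilde\Theta(C\sqrt T)$ | $\widetilde\Theta(C\sqrt{\min\{n,C\}T})$ † |
| Separable linear | $\widetilde O(d\sqrt{NnT})$ | $\widetilde\Theta(N\sqrt T)$ | $\widetilde\Omega(\sqrt{NnT})$, $\widetilde O(d\sqrt{NnT})$ |

*Table 1. Leading terms, for $n$ and $d$ at least a constant multiple of $\log N$. The last two columns are new and are capped at $T$. Bounds marked † are tight up to logarithms if $n\le C^{1-\eta}$ for a fixed $\eta>0$, and up to a further $C^{o(1)}$ otherwise. In the first row, $C=N$.*

**Proving the lower bounds.** In our hard markets, towns lie along a route, and the price difference between consecutive towns is the smaller of two unknown travel costs. Independent unbiased errors over $L$ steps would add up to only $\sqrt L$ times one error. We show that no algorithm can make the errors in these minima cancel, so they add up almost linearly. For changing arrivals, we use dense graphs made of large induced matchings to fit many such routes into one pool of agents.

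**Matching the lower bounds.** In a fixed unstructured market, the results of [JWW+21], together with Proposition 4.2 below, place the optimal distance between $\sqrt{NT}$ and $N^{3/2}\sqrt T$. Neither end is correct. We show that a fixed market cannot contain many long chains of poorly explored pairs. It follows that the algorithm MatchUCB of [JWW+21] achieves $\widetilde O(N\sqrt T)$, however it breaks ties.

### 1.1 Related work

Regret against an agent's least favorable stable outcome was introduced by Liu, Mania and Jordan [LMJ20] for markets without transfers. Cen and Shah [CS22] study individual regret under prescribed transfer rules. The closest work on individual regret with equilibrium prices is that of Basu and Sankararaman [BS22], who obtain $\sqrt T$ rates in a double auction with a single price. Kandasamy et al. [KGJS23] show that tracking VCG payments costs $T^{2/3}$. We allow the platform to approach any equilibrium, and the difficulty then lies in the size of the market.

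Other work on learning equilibria with money [ACG21, MWX+22, EPR22] controls incentives to deviate. We know of no earlier tight bounds on the distance to equilibrium payoffs in the assignment game.

Several of our tools are classical. The accumulation of local price errors appears in the auction analysis of Demange, Gale and Sotomayor [DGS86], and our routes are spatial price equilibria in the sense of Samuelson [Sam52]. Moment matching for sums of absolute values comes from [LNS99, CL11]. The graphs are due to Alon, Moitra and Sudakov [AMS12], following Ruzsa and Szemerédi. Our upper bound borrows level-set arguments from discrete convexity [Mur03], layer counting from Even and Tarjan [ET75], the square-root regularizer from adversarial bandits [AB09], and recursive sparse cuts from graph clustering [KVV04].

## 2 Preliminaries

A market consists of customers and providers. Agent $a$ has utility $u_a(a')\in[-1,1]$ for a partner $a'$ on the other side, and utility zero when single. The *surplus* of customer $i$ and provider $j$ is $w_{ij}=u_i(j)+u_j(i)$.

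An *outcome* is a matching together with transfers that sum to zero within each pair and vanish for single agents. The *payoff* $q_a$ is the utility of $a$ plus the transfer to $a$.

A vector $p$ is *feasible* if $p\ge0$ and $p_i+p_j\ge w_{ij}$ for all $i,j$. We use the following facts from [SS71]:

- The minimum of $\sum_a p_a$ over feasible vectors equals the maximum total surplus $W$ of a matching.
- The minimizers form the *core* $\mathcal P$, which is the set of payoff vectors of stable outcomes.
- A feasible $p$ and a matching are both optimal exactly when $p_i+p_j=w_{ij}$ on matched pairs and $p_a=0$ on single agents.

The Subset Instability of an outcome is the minimum of $\sum_a x_a$ over $x\ge0$ with $q+x$ feasible [JWW+21, Proposition 4.2].

## 3 Learning Problem and Feedback Model

There is a pool of at most $N$ agents. In each round $t\le T$, a set $\mathcal A^t$ of at most $n$ agents arrives, and the platform selects an outcome for them. The market is *fixed* if all agents arrive in every round, in which case $n=N$.

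Under *bandit feedback*, the platform observes each matched agent's utility plus independent $1$-subgaussian noise. Under *full feedback*, it receives such an observation for every agent present and every possible partner present. Our lower bounds use standard Gaussian noise and arrival schedules announced in advance.

We consider the preference classes of [JWW+21].

**Typed preferences.** Each agent has one of $C\le N$ known types, and utilities depend only on types. Customers and providers have distinct types, which costs at most a factor of two in $C$.

**Unstructured preferences.** This is the case $C=N$.

**Separable linear preferences.** Here $u_a(a')=\langle\phi(a),c_{a'}\rangle$. The known contexts $c_{a'}$ and unknown vectors $\phi(a)$ lie in the unit ball of $\mathbb R^d$.

## 4 Measuring Distance from Equilibrium

Write $\operatorname{dist}(q)=\min_{p\in\mathcal P}\|q-p\|_\infty$ and $\underline p_a=\min_{p\in\mathcal P}p_a$. In round $t$, both refer to the true market on $\mathcal A^t$.

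**Definition 4.1.** The *individual regret* of agent $a$, the *shortfall*, and the *cumulative distance* are
$$\rho_a=\sum_{t:\,a\in\mathcal A^t}(\underline p_a^t-q_a^t),\qquad S_T=\sum_a\max\{\rho_a,0\},\qquad D_T=\sum_{t=1}^T\operatorname{dist}(q^t).$$

Let $R_T$ denote cumulative Subset Instability.

**Proposition 4.2.** *We have $\rho_a\le D_T$ for every $a$, and $\max\{S_T,R_T\}/n\le D_T\le2R_T$.*

The proof is in Appendix A. It lets us establish Table 1 by bounding $S_T/n$ from below and $D_T$ from above.

## 5 Lower Bounds

Throughout this section, $c_0$ is a sufficiently large absolute constant. We begin with fixed markets.

**Theorem 5.1.** *Let $c_0\le C\le N$. For every $T$ and every algorithm, even with full feedback, there is a fixed market with at most $C$ types on which*
$$\frac{\mathbb E S_T}{N}=\Omega\left(\min\left\{\frac{C\sqrt T}{\log C},\ \frac{T}{\log^{3/2}C}\right\}\right).$$

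Under bandit feedback, low-dimensional preferences do not remove the obstacle.

**Theorem 5.2.** *Let $c_0\le n\le N$ and $d\ge c_0\log n$. For every $T$ and every algorithm with bandit feedback, there is an instance with separable linear preferences on which*
$$\frac{\mathbb E S_T}{n}=\Omega\left(\min\left\{\frac{\sqrt{NnT}}{\log N},\ \frac{T}{\log^{3/2}N}\right\}\right).$$
*If $n=N$, the instance is a fixed market.*

Finally, changing arrivals make typed and unstructured markets polynomially harder.

**Theorem 5.3.** *Fix $\eta\in(0,1)$. Let $C\le N$ be sufficiently large in terms of $\eta$, let $c_0\log C\le n\le N$, and put $n'=\min\{n,C^{1-\eta}\}$. For every $T$ and every algorithm, even with full feedback, there is an instance with at most $C$ types on which*
$$\frac{\mathbb E S_T}{n}=\Omega\left(\min\left\{\frac{C\sqrt{n'T}}{\log^{5/2}C},\ \frac{T}{\log^{3/2}C}\right\}\right).$$

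### 5.1 Road markets

Each agent has a sign $\sigma_a\in\{\pm1\}$ and lives in a *town* of one of three kinds:

- A *source* has one customer of each sign and no providers.
- An *ordinary town* has one customer and one provider of each sign.
- A *city* has $m\ge1$ customers and $m+1$ providers, including providers of both signs.

Towns are joined by directed *roads*. A *free* road $r$ has $\kappa_r=\theta_r=0$. A *hidden* road has $\kappa_r=\kappa$ and an unknown parameter $\theta_r\in[-\kappa,\kappa]$. Roads into cities are free.

A *route* is a directed path from a source through ordinary towns to a city that contains exactly $L$ hidden roads. In each round, the agents of one route arrive. Put $b=2/5$ and assume $L\kappa\le b/2$. We require two properties.

**(R1)** Let customer $i$ and provider $j$ be present together. If they share a town, then $w_{ij}=b$. If a road $r$ of the route leads from the town of $i$ to the town of $j$, then $w_{ij}=b-\kappa_r+\sigma_i\sigma_j\theta_r$. Otherwise $w_{ij}\le b/2$.

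**(R2)** City customers have utility zero for every provider. Each observation has a mean that is either known or equal to $\pm\theta_r$, for a known sign and road. Whatever the platform does, at most $V$ observations involve any one $\theta_r$.

**Lemma 5.4.** *Under (R1), the core in each round is a single point. At this point, each city customer receives $\sum_r(\kappa_r-|\theta_r|)$, summed over the route.*

*Proof.* For a town $x$ on the route, let $\pi_x\in[0,b/2]$ be the sum of $\kappa_r-|\theta_r|$ over the roads before $x$. Give its customers $\pi_x$ and its providers $b-\pi_x$. This vector is feasible by (R1). It is tight on all pairs within a town, and on pairs across a road $r$ with $\sigma_i\sigma_j\theta_r=|\theta_r|$. Every road has two disjoint tight pairs.

Choose one of these two pairs on each road, and match the remaining agents arbitrarily within their towns. Only one source customer is left single, so all matchings of this form are optimal.

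Each source customer is single in one of these matchings, and each pair within a town occurs in one of them. Hence every core vector vanishes at the source, is tight within every town, and is tight on the chosen pairs across roads. These equations determine it town by town. ∎

### 5.2 Main lemma

We need two priors for $\theta_r$ that produce almost the same data but different mean values of $|\theta_r|$.

**Lemma 5.5.** *Let $K\ge2$ be even and $\alpha>0$. There are distributions $\nu_+,\nu_-$ on $[-\alpha K,\alpha K]$ such that:*

1. *The means of $|\theta|$ under $\nu_+$ and $\nu_-$ differ by at least $\alpha\sqrt{2/K}$.*
2. *Draw $\theta\sim\nu_\pm$ and then $V$ independent samples from $\mathcal N(\theta,1)$. The two laws of the samples are within total variation distance $(\alpha\sqrt{KV})^K$.*

Appendix B gives an explicit construction. All three theorems follow from the next lemma.

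**Lemma 5.6.** *Consider a road market satisfying (R1) and (R2) with at most $2^K$ hidden roads, where $K\ge2$ is even. Set*
$$\alpha=\min\left\{\frac1{4\sqrt{KV}},\frac1{5LK}\right\},\qquad\kappa=\alpha K.$$
*For every algorithm, there is a choice of $\theta$ with*
$$\mathbb E S_T\ge\frac{mT}{30}\min\left\{\frac{L}{K\sqrt V},\ \frac1{K^{3/2}}\right\}.$$

*Proof.* Note that $L\kappa\le b/2$. We run the algorithm in two experiments, marked $+$ and $-$, in which the hidden parameters are drawn independently from $\nu_+$ and $\nu_-$ respectively.

For each hidden road, draw a list of $V$ samples from $\mathcal N(\theta_r,1)$ in advance. By (R2), we can supply each observation involving $\theta_r$ by taking the next entry with the appropriate sign. By Lemma 5.5, we can couple the experiments so that the event $E$ that all lists coincide has probability at least $1-2^K4^{-K}=1-2^{-K}$. Let the experiments share all other randomness. On $E$, the algorithm selects the same outcomes in both, so each city customer receives the same payoffs in both.

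Let $\Phi\in[0,TL\alpha K]$ be the sum over rounds of the city payoff in Lemma 5.4. Lemma 5.5 gives $|\mathbb E\Phi^+-\mathbb E\Phi^-|\ge TL\alpha\sqrt{2/K}$. Since $K2^{-K}\le1/\sqrt{2K}$ for even $K$,
$$\mathbb E\big[|\Phi^+-\Phi^-|\,\mathbf 1_E\big]\ge TL\alpha\left(\sqrt{2/K}-K2^{-K}\right)\ge\frac{TL\alpha}{\sqrt{2K}}.$$

The core is a single point, so $\sum_a\underline p_a^t=W^t\ge\sum_aq_a^t$ in each round. Therefore $\sum_a\rho_a\ge0$, which implies $S_T\ge\frac12\sum_a|\rho_a|$. On $E$, summing only over city customers gives
$$S_T^++S_T^-\ge\frac12\Big|\sum_a(\rho_a^+-\rho_a^-)\Big|=\frac m2|\Phi^+-\Phi^-|.$$
One of the experiments thus has $\mathbb ES_T\ge mTL\alpha/(4\sqrt{2K})$, and so does some fixed $\theta$. Substituting $\alpha$ completes the proof. ∎

### 5.3 Instantiations

Call a route *induced* if the only roads among its towns are its own. For customer $i$ and provider $j$, define the *standard utilities* by
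$$(u_i(j),u_j(i))=\begin{cases}(0,\ b)&\text{if they share a town},\\(\sigma_i\sigma_j\theta_r,\ b-\kappa_r)&\text{if road }r\text{ leads from the town of }i\text{ to that of }j,\\(0,\ 0)&\text{otherwise.}\end{cases}$$
If all scheduled routes are induced, these utilities satisfy (R1). They also satisfy (R2) under full feedback, with $V$ equal to four times the largest number of rounds in which a hidden road is used. A city needs at most three types, whatever its size. We always take $m=\lfloor n/4\rfloor$.

**Fixed markets (proof of Theorem 5.1).** Use a single route with $L=\lfloor C/32\rfloor$ hidden roads followed by one free road, with the standard utilities. There are $4L+2\le C/4$ agents outside the city, so there are at most $C$ types and $N$ agents. Apply Lemma 5.6 with $V=4T$ and $K=\Theta(\log C)$. ∎

**Separable linear preferences (proof of Theorem 5.2).** Take the same route with $L=\lfloor n/32\rfloor\ge2$, and number its towns $0,\dots,L+1$. Let $r(l)$ be the road into town $l$.

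Choose unit vectors $v_0,\dots,v_{L+1}\in\mathbb R^d$ whose pairwise inner products are at most $1/10$ in absolute value. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality. Let $f_l$ be the first or second standard basis vector, according to the parity of $l$.

A customer in town $l$ has context $v_l$. A provider $j$ in town $l$ has hidden vector $\phi(j)=\beta v_l+\beta'v_{l-1}$, chosen so that
$$\langle\phi(j),v_l\rangle=b,\qquad\langle\phi(j),v_{l-1}\rangle=b-\kappa_{r(l)}.$$
Diagonal dominance gives $|\beta|,|\beta'|\le10b/9$. Thus $\|\phi(j)\|\le8/9$, and $j$ values every other customer at no more than $2b/9$.

A provider $j$ in town $l$ has context $\sigma_jf_l$. A customer $i$ in town $l-1$ has $\phi(i)=\sigma_i\theta_{r(l)}f_l$, and city customers have $\phi(i)=0$. Customers then have the standard utilities for their own town and the next one. Their other utilities are at most $\kappa\le b/4$. Since $2b/9+b/4<b/2$, property (R1) holds. Each $\theta_r$ affects the utilities of only two customers, so it is observed at most twice per round.

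Take $g=\lfloor N/n\rfloor$ disjoint copies of this route, with separate parameters, and schedule them cyclically. Then (R2) holds with $V=2\lceil T/g\rceil$, and
$$L/\sqrt V=\Omega\big(\min\{1,\sqrt{Nn/T}\}\big).$$
Apply Lemma 5.6 with $K=\Theta(\log N)$. ∎

**Changing arrivals (proof of Theorem 5.3).** We use two published constructions. A matching in a graph is *induced* if no other edge joins two of its vertices.

- [AMS12] There are graphs on $M$ vertices with $(1-o(1))\binom M2$ edges whose edge sets are disjoint unions of induced matchings, each of size $M^{1-o(1)}$.
- [Ben64; see Lei92, §3.2] For each $k\ge1$, there is a directed graph with $2k+1$ levels of $2^k$ vertices, out-degree at most two, and arcs only from one level to the next, with the following property. Every bijection from the first level (inputs) to the last (outputs) is realized by vertex-disjoint paths.

Put $M=\lfloor cC/\log C\rfloor$ and $L=\lfloor cn'/\log C\rfloor\ge1$, for a small absolute constant $c$. For large $C$, each matching in the first graph has at least $L$ edges. Cut each into pieces of exactly $L$ edges and delete the leftovers. This leaves $g\ge M^2/(8L)$ edge-disjoint induced matchings of size $L$.

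*The network.* For each vertex $x$, create ordinary towns $x^{\rm out}$ and $x^{\rm in}$. For each remaining edge $\{x,y\}$ with $x<y$, add a hidden road $x^{\rm out}\to y^{\rm in}$.

Now take the second graph with $M+1\le2^k\le2M$. Identify one source and the towns $y^{\rm in}$ with distinct inputs. Identify one city and the towns $x^{\rm out}$ with distinct outputs. All its other vertices become ordinary towns. Replace each of its arcs by two free roads through a new ordinary town.

*The routes.* Consider one of the $g$ matchings, with edges $\{x_l,y_l\}$, $x_l<y_l$, for $l=1,\dots,L$. Choose vertex-disjoint free paths from the source to $x_1^{\rm out}$, from $y_l^{\rm in}$ to $x_{l+1}^{\rm out}$ for each $l<L$, and from $y_L^{\rm in}$ to the city. Together with the $L$ hidden roads, these form a route.

This route is induced. It spans no extra hidden road because the matching is induced. It spans no extra free road because every free road meets a subdividing town, and a route through that town uses both of its roads.

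*The bound.* Outside the city, the pool has $O(M\log M)\le C/4$ agents, and each route has $O(L\log M)\le n/4$. So the limits on types, pool size and arrivals are respected. Use the standard utilities and schedule the $g$ routes cyclically. Each hidden road belongs to one route, so $V=4\lceil T/g\rceil$ and
$$\frac L{\sqrt V}=\Omega\left(\min\left\{1,M\sqrt{L/T}\right\}\right)=\Omega\left(\min\left\{1,\frac{C\sqrt{n'/T}}{\log^{3/2}C}\right\}\right).$$
Apply Lemma 5.6 with $K=\Theta(\log C)$. ∎

## 6 Matching Upper Bounds

We analyze MatchTypedUCB from [JWW+21], which is MatchUCB when $C=N$. For a pair of types $e$, let $n_e^t$ count the matches between them before round $t$.

The algorithm estimates each of the pair's two utilities by its empirical mean plus $8\sqrt{\log(NT)/n_e^t}$, clipped to $[-1,1]$. It uses the estimate $1$ if $n_e^t=0$. It then selects any optimal matching $X^t$ and any core vector $p^t$ of the estimated market. The transfer to $a$ is $p_a^t$ minus the estimated utility of $a$ for their partner.

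**Theorem 6.1.** *With $C\ge2$ types and bandit feedback, this algorithm satisfies $D_T\le4T$ and*

1. *$\mathbb ED_T=O\big(C\sqrt T\,\log^2C\,\log(NT)\big)$ in a fixed market;*
2. *$\mathbb ED_T=O\big(C\sqrt{\min\{n,C\}T}\,\log(NT)\big)$ under arbitrary arrivals.*

Part 1 with $C=N$ also covers linear preferences in a fixed market. The remaining upper bound in Table 1 follows from Proposition 4.2 and the bound $\mathbb ER_T=\widetilde O(d\sqrt{NnT})$ of [JWW+21, Theorem 5.3].

Part 1 rests on a deterministic fact about assignment games. For a pair of types $e=(i,j)$, let $s_e(p)=p_i+p_j-w_{ij}$ be its *slack*, and let $X_e$ count its occurrences in a matching $X$.

**Lemma 6.2.** *Fix a market with $C\ge2$ types and a number $\gamma>0$. There are weights $\lambda_e\ge1/C$ on pairs of types, with $\sum_e\lambda_e=O(C\log^2C)$, such that the following holds. For every feasible $p$ that is constant on types, and every matching $X$ whose single agents have $p_a=0$,*
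$$\operatorname{dist}(p)\le O(\gamma C\log^2C)+\frac1\gamma\sum_e\lambda_eX_e\,s_e(p)^2.$$

There can be order $C^2$ pairs, yet their total weight is only $\widetilde O(C)$. The same weights serve for all $p$ and $X$, so we can sum the inequality over rounds. They do depend on which agents are present, and Theorem 5.3 shows that this is unavoidable. We prove the lemma and the theorem in Appendix C.

## 7 Which markets can learn their prices quickly?

Incentives to deviate can become small long before payoffs approach equilibrium. Our examples have long chains of thin submarkets, so it is natural to ask which connectivity assumptions would let payoff error scale like the subsidy per agent.

Two more specific questions remain. Theorem 5.3 uses strongly correlated arrivals, and we do not know the rate when agents arrive independently. For linear preferences with changing arrivals, our bounds also leave the dependence on $d$ open.

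## A Proofs for Section 4

### A.1 Links and heights

Every core vector satisfies $p_a=\max\{0,\max_{a'}(w_{aa'}-p_{a'})\}$, since otherwise $p_a$ could be lowered. Core vectors are therefore constant on types. We index vectors by the types present and write $m_a$ for the number of agents of type $a$. One may always give each agent their own type.

Introduce a symbol $0$ for being single, with $p_0=0$. A *link* $e=(i,j)$ is a customer type paired with a provider type, or is of the form $(i,0)$ or $(0,j)$. Links containing $0$ have surplus zero. With $s_e(p)=p_i+p_j-w_e$, a vector is feasible exactly when all slacks are nonnegative.

A *fractional matching* is a vector $Z\ge0$ on links with $\sum_{e\ni a}Z_e=m_a$ for each type $a$. Every matching defines an integral one.

The *heights* of $p$ relative to $p'$ are $z_i=p_i-p_i'$ for customers, $z_j=p_j'-p_j$ for providers, and $z_0=0$. For every link $e=(i,j)$,
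$$s_e(p)-s_e(p')=z_i-z_j.\tag{1}$$

The link has *length* $|z_i-z_j|$. It *descends* through $h\in\mathbb R$ if $z_j\le h<z_i$, and *ascends* through $h$ if $z_i\le h<z_j$. In either case it *crosses* $h$.

Let $Z^\downarrow(h)$ and $Z^\uparrow(h)$ be the total $Z$-weights of links descending and ascending through $h$. With $\chi_a=\mathbf 1[z_a>h]-\mathbf 1[0>h]$, we have
$$Z^\downarrow(h)-Z^\uparrow(h)=\sum_{\text{customers }i}m_i\chi_i-\sum_{\text{providers }j}m_j\chi_j=:k(h).\tag{2}$$
So the *imbalance* $k(h)$ is an integer that does not depend on $Z$. For $B\subseteq\mathbb R$, we write $|B|$ for its Lebesgue measure.

**Lemma A.1.** *Let $p,p'$ be feasible, with heights and imbalance as above.*

1. *For every $B\subseteq\mathbb R$ of finite measure, there is a feasible $p''$ with $\|p''-p\|_\infty\le|B|$ and $s_e(p'')-s_e(p')=\int_{z_j}^{z_i}\mathbf 1[h\notin B]\,dh$ for all links $e=(i,j)$.*
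2. *If $p'\in\mathcal P$, then $\operatorname{dist}(p)\le|\{h:k(h)\ge1\}|$.*

*Proof.* Let $f(x)=\int_0^x\mathbf 1[h\notin B]\,dh$. Set $p_i''=p_i'+f(z_i)$ for customers and $p_j''=p_j'-f(z_j)$ for providers. The slack identity follows, and $|f(x)-x|\le|B|$ gives the norm bound. By (1), $s_e(p'')$ lies between $s_e(p')$ and $s_e(p)$, so $p''$ is feasible.

For part 2, take $B=\{k\ge1\}$. Summing the slack identity against any fractional matching gives
$$\sum_am_a(p_a''-p_a')=\int_{\mathbb R\setminus B}k(h)\,dh\le0.$$
Hence $p''\in\mathcal P$. ∎

### A.2 Proof of Proposition 4.2

Consider one round, with Subset Instability $I$, and let $p'$ be a core vector closest to $q$. Then $\underline p_a-q_a\le p_a'-q_a\le\operatorname{dist}(q)$. This gives $\rho_a\le D_T$ and $S_T\le nD_T$. The subsidies $\max\{p_a'-q_a,0\}$ make $q$ feasible, so $R_T\le nD_T$.

Now let $x$ be an optimal subsidy, and take the heights of $p=q+x$ relative to $p'$, with each agent as their own type. The links of an optimal matching have zero slack under $p'$, so by (1) none of them ascends. Thus $k\ge0$, and Lemma A.1 gives
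$$\operatorname{dist}(p)\le\int k(h)\,dh=\sum_ap_a-W\le I.$$
Since $\|p-q\|_\infty\le I$, we obtain $\operatorname{dist}(q)\le2I$. ∎

## B Proofs for Section 5

*Proof of Lemma 5.5.* Let $\xi_1,\dots,\xi_K$ be independent uniform signs. Write $Y_l$ for the sum and $\Pi_l$ for the product of the first $l$. Let $\nu_\pm$ be the law of $\alpha Y_K$ conditioned on $\Pi_K=\pm1$.

The means of $|\theta|$ differ by $2\alpha\,\mathbb E[\Pi_K|Y_K|]$. Averaging over $\xi_K$ and then over $\xi_{K-1}$ gives
$$\mathbb E[\Pi_K|Y_K|]=\mathbb E[\Pi_{K-1}\operatorname{sgn}Y_{K-1}]=\mathbb E\big[\Pi_{K-2}\mathbf 1[Y_{K-2}=0]\big].$$
The product $\Pi_{K-2}$ is constant on the last event, which has probability $2^{-(K-2)}\binom{K-2}{K/2-1}\ge1/\sqrt{2K}$. This proves part 1.

For part 2, the sample mean is sufficient, so we may compare the laws $\nu_\pm*\mathcal N(0,1/V)$. We have $\nu_+-\nu_-=2\big((\delta_\alpha-\delta_{-\alpha})/2\big)^{*K}$. With $v=1/(KV)$, it follows that
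$$\tfrac12(\nu_+-\nu_-)*\mathcal N(0,1/V)=\left(\frac{\mathcal N(\alpha,v)-\mathcal N(-\alpha,v)}2\right)^{*K}.$$
The $L^1$ norm of the left side is the required total variation distance. Each factor on the right has $L^1$ norm at most $\alpha/\sqrt v$, and this norm is submultiplicative under convolution. ∎

## C Proofs for Section 6

We use the notation of Appendix A.1. There are at most $C+1$ heights and at most $C^2$ links.

### C.1 A reference solution

**Lemma C.1.** *For any heights and any $\gamma>0$, let $F_\gamma(h)$ be the sum of $\gamma^2/(z_i-z_j)^2$ over the links crossing $h$. Then $\int\min\{1,F_\gamma(h)\}\,dh=O(\gamma C\log C)$.*

*Proof.* Since $\min\{1,\cdot\}$ is subadditive, we can treat ranges of lengths separately. Links of length at most $\gamma$ cross only points within $\gamma$ of a height, and so contribute at most $2\gamma(C+1)$. Each link longer than $\gamma C$ contributes at most $\gamma/C$, for a total of at most $\gamma C$.

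The remaining lengths lie in $O(\log C)$ ranges $(\varepsilon,2\varepsilon]$. Fix one, and let $A(h)$ count the types, including $0$, whose height is within $2\varepsilon$ of $h$. This range adds at most $(\gamma A(h)/\varepsilon)^2$ to $F_\gamma(h)$. Since $\min\{1,x^2\}\le x$ for $x\ge0$, and $\int A\le4\varepsilon(C+1)$, it contributes at most $4\gamma(C+1)$. ∎

Let $\bar Z$ maximize $\sum_e(w_eZ_e+2\gamma\sqrt{Z_e})$ over fractional matchings. A strictly positive fractional matching exists, and the square root has infinite slope at zero, so $\bar Z>0$. The Lagrange multipliers $\bar p$ of the equality constraints satisfy
$$\bar s_e:=s_e(\bar p)=\gamma/\sqrt{\bar Z_e}\quad\text{for every link }e.\tag{3}$$
In particular, $\bar p$ is feasible. The pair $(\bar Z,\bar p)$ is used only in the analysis.

**Lemma C.2.** *Let $p$ be feasible, take its heights relative to $\bar p$, and put*
$$H=\{h:k(h)\ge1\text{ and }\bar Z^\uparrow(h)\le1\}.$$
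*Then $\operatorname{dist}(p)\le|H|+O(\gamma C\log C)$.*

*Proof.* By (1), an ascending link has length at most $\bar s_e$. So (3) gives $\bar Z^\uparrow\le F_\gamma$, and by Lemma C.1,
$$\Gamma:=\int\min\{1,\bar Z^\uparrow(h)\}\,dh=O(\gamma C\log C).$$

Apply Lemma A.1(1) with $B=H\cup\{\bar Z^\uparrow>1\}$. We obtain a feasible $p''$ within $|H|+\Gamma$ of $p$. Put $r_e=\max\{s_e(p'')-\bar s_e,0\}$. Outside $B$ we have $k\le0$, and hence $\bar Z^\downarrow\le\bar Z^\uparrow\le1$. Therefore
$$\sum_e\bar Z_er_e=\int_{\mathbb R\setminus B}\bar Z^\downarrow(h)\,dh\le\Gamma.\tag{4}$$

Now take the heights of $p''$ relative to a core vector. For these new heights, a descending link has length at most $s_e(p'')\le\bar s_e+r_e$. If $r_e\le\bar s_e$, then (3) bounds $\bar Z_e$ by $(2\gamma)^2$ divided by the squared length. Otherwise the length is at most $2r_e$.

Wherever the new imbalance is at least one, the descending $\bar Z$-weight is at least one by (2). So the measure of that set is at most
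$$\int\min\{1,F_{2\gamma}(h)\}\,dh+2\sum_e\bar Z_er_e=O(\gamma C\log C),$$
using Lemma C.1 and (4). By Lemma A.1(2), this bounds $\operatorname{dist}(p'')$. ∎

### C.2 Proof of Lemma 6.2

**Step 1: Defining the weights.** A *scale* is a number $\ell\in\{2,4,\dots,2^{\lceil\log_2C\rceil}\}$. Let $G_\ell$ be the bipartite graph on types whose edges are the pairs with $\bar s_e\le\ell\gamma$. By (3), each edge has $\bar Z_e\ge\ell^{-2}$.

For each scale, partition the types as follows. Start with one part. Whenever a part can be split into nonempty sets $Q_1,Q_2$ joined by fewer than $\ell\min\{|Q_1|,|Q_2|\}$ edges of $G_\ell$, split it. A type is on the smaller side at most $\log_2C$ times, so at most $\ell C\log_2C$ edges end up between parts.

Let $\deg$ denote degree in $G_\ell$ within a final part. For $e=(i,j)$, set
$$\lambda_e^\ell=\begin{cases}1&\text{if }e\in G_\ell\text{ joins two parts},\\6\ell/\min\{\deg i,\deg j\}&\text{if }e\in G_\ell\text{ lies within a part},\\0&\text{if }e\notin G_\ell.\end{cases}$$
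The sum of $1/\deg i+1/\deg j$ over edges within parts is at most $C$. Thus $\sum_e\lambda_e^\ell\le\ell C(\log_2C+6)$, and the weights
$$\lambda_e=\frac1C+\sum_\ell\frac{2\lambda_e^\ell}{\ell}$$
sum to $O(C\log^2C)$.

**Step 2: Discarding irregular levels.** Fix $p$ and $X$, and take the heights of $p$ relative to $\bar p$. For a part $Q$ at scale $\ell$, let $Q^+(h)$ count its types with height greater than $h$, and let $Q^-(h)$ count the rest.

Call $h$ *irregular* if it is within $\gamma$ of a height, or if for some scale $\ell$ and some part with $|Q|>\ell$,
$$Q^+(h-2\ell\gamma)>2Q^+(h)>0\quad\text{or}\quad Q^-(h+2\ell\gamma)>2Q^-(h)>0.$$
The function $g=\log_2\max\{1,Q^+\}$ is nonincreasing, and
$$\int\big(g(h-2\ell\gamma)-g(h)\big)\,dh=2\ell\gamma\log_2|Q|.$$
So the condition on $Q^+$ holds on a set of measure at most $2\ell\gamma\log_2C$, and the same is true for $Q^-$. Each scale has at most $C/\ell$ parts of size greater than $\ell$. The irregular levels therefore have measure $O(\gamma C\log^2C)$.

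**Step 3: Descending pairs have large weight.** Write $s_e=s_e(p)$. Put $\omega_e=0$ if $s_e\le\gamma$, and $\omega_e=1$ if $s_e>\gamma C$. Otherwise put $\omega_e=\lambda_e^\ell$, for the scale with $\ell\gamma/2<s_e\le\ell\gamma$. In every case,
$$\omega_es_e\le\lambda_es_e^2/\gamma.\tag{5}$$

Let $h\in H$ be regular, and let $e=(i,j)$ be a link of $X$ that descends through $h$. We claim that $\omega_e\ge1/k(h)$.

By (1) and regularity, $s_e-\bar s_e=z_i-z_j>\gamma$. Links of $X$ containing $0$ have zero slack, so $e$ is a pair of types. The claim is immediate if $s_e>\gamma C$. Otherwise $e\in G_\ell$ at its scale $\ell$, because $\bar s_e<s_e$. The claim is again immediate if $e$ joins two parts or lies in a part of size at most $\ell$. Suppose that it lies in a larger part $Q$.

Since $h\in H$, the total $\bar Z$-weight crossing $h$ is $k(h)+2\bar Z^\uparrow(h)\le3k(h)$. Hence at most $3k(h)\ell^2$ edges of $G_\ell$ cross $h$. The part $Q$ could not be split, so
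$$\min\{Q^+(h),Q^-(h)\}\le3k(h)\ell.$$

The length of $e$ is less than $\ell\gamma$, so $z_j>h-\ell\gamma$ and $z_i<h+\ell\gamma$. By feasibility and (1), every edge $(i',j')$ of $G_\ell$ satisfies $z_{j'}-z_{i'}\le\ell\gamma$. Thus all neighbors of $j$ lie above $h-2\ell\gamma$, and all neighbors of $i$ lie below $h+2\ell\gamma$.

Both $Q^+(h)$ and $Q^-(h)$ are positive, so regularity gives $\deg j\le2Q^+(h)$ and $\deg i\le2Q^-(h)$. Therefore $\min\{\deg i,\deg j\}\le6k(h)\ell$, which proves the claim.

**Step 4: Integrating.** By (2), $X^\downarrow(h)\ge k(h)$. So at every regular $h\in H$, the sum of $X_e\omega_e$ over pairs descending through $h$ is at least one. Each pair descends through a set of measure at most $s_e$. Integrating and using (5) gives
$$|H|\le O(\gamma C\log^2C)+\frac1\gamma\sum_e\lambda_eX_es_e^2.$$
Lemma C.2 completes the proof. ∎

### C.3 Proof of Theorem 6.1

Core vectors of the true and estimated markets have entries in $[0,2]$. Estimates are off by at most $2$, so $\|q^t-p^t\|_\infty\le2$. Hence $\operatorname{dist}(q^t)\le4$ always.

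Put $\iota=\log(NT)$. By the subgaussian martingale tail bound and a union bound over pairs of types and sample counts, with probability at least $1-1/T$ every empirical mean is always within $8\sqrt{\iota/n_e^t}$ of the truth. The failure event contributes at most $4$ to $\mathbb ED_T$, so we assume that it does not occur.

The estimates then dominate the true utilities. Thus $p^t$ is feasible for the true market. It is also constant on types and zero on single agents. For a matched pair $e=(i,j)$, the slack $s_e^t=s_e(p^t)$ is the sum of the two estimation errors, which are $p_i^t-q_i^t\ge0$ and $p_j^t-q_j^t\ge0$. Therefore, for matched pairs,
$$s_e^t\le\min\left\{4,\ 32\sqrt{\iota/n_e^t}\right\},\qquad\|p^t-q^t\|_\infty\le\max_{e:X_e^t>0}s_e^t.\tag{6}$$

**Fixed markets.** Call a round *fast* if $X_e^t>n_e^t$ for some pair $e$. In such a round a count becomes positive or more than doubles, so there are $O(C^2\iota)$ fast rounds. They contribute $O(\min\{T,C^2\iota\})=O(C\sqrt{T\iota})$.

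In the other rounds, $X_e^t/n_e^t\le\log_2(n_e^{t+1}/n_e^t)$ whenever $X_e^t>0$. By (6), the sum of $X_e^t(s_e^t)^2$ over these rounds is $O(\iota^2)$ for each $e$. Moreover, $s\le\gamma C+s^2/(\gamma C)$ and $\lambda_e\ge1/C$ imply
$$\|p^t-q^t\|_\infty\le\gamma C+\frac1\gamma\sum_e\lambda_eX_e^t(s_e^t)^2.$$
Adding Lemma 6.2 and summing over these rounds gives a contribution of
$$O\big(C\log^2C\,(\gamma T+\iota^2/\gamma)\big).$$
Taking $\gamma=\iota/\sqrt T$ proves part 1.

**Arbitrary arrivals.** Take the heights of $p^t$ relative to a core vector of round $t$. By (2), the set $\{k\ge1\}$ is covered by the intervals $[z_j,z_i)$ of the descending pairs of $X^t$. By (1), each has length at most $s_e^t$.

Intervals with the same customer type are nested, so at most $\min\{n,C\}$ intervals are needed. Lemma A.1(2), (6) and Cauchy–Schwarz give
$$\operatorname{dist}(q^t)^2\le4\min\{n,C\}\sum_{e:X_e^t>0}(s_e^t)^2.$$
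By (6), each of the at most $C^2$ pairs contributes $O(\iota^2)$ to the last sum over all rounds. A second application of Cauchy–Schwarz proves part 2. ∎
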